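\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\T}{^{\top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\QED}{\hfill\textsc{qed}\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{\bf Variance reduction under selection characterizes\\
the multivariate normal distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a normal vector is restricted to a convex set, as in the construction of
the unified skew-normal distribution, its variance matrix can only decrease.
We prove a converse. In dimension $d\ge2$, a distribution with finite
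non-singular variance matrix is normal if conditioning on a half-space never
increases the variance of any linear combination. No density, symmetry or
log-concavity is assumed, and the statement is false for $d=1$.
The characterization is stable, with constants free of $d$. Suppose that no
threshold selection, however its ties are broken, inflates a variance by a
factor above $1+\eps$. Then, up to logarithmic factors, all half-space
probabilities are within $O(\eps)$ of the normal ones if $d\ge3$, and within
$O(\eps^{1/4})$ if $d=2$. The exponent for $d\ge3$ is optimal.
\end{abstract}

\section{Selection and the variance matrix}

\subsection{Background, earlier work and an open problem}

Many flexible families of distributions arise by selection: a random vector is
observed only if some event occurs \citep{ABG06}. The unified skew-normal
(SUN) family of \citet{AA06} is the case where the parent is normal and the
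event is a system of linear inequalities. \citet{AA20} obtained its moments and
its log-concavity, and noted that its variance matrix lies below that of the
normal parent.

They deduce this last fact from a general principle, Proposition~A.2 of their
preprint, which asserts that
\begin{equation}\label{e:principle}
  \var(W\mid W\in A)\le \var(W)
\end{equation}
for every $W$ and every Borel set $A$, in the order of positive semidefinite
matrices. In this generality the principle fails, as shown by
$W\sim\mathrm N(0,1)$ and $A=\{|x|>1\}$; a sign is reversed in its proof. The
non-strict inequality for the SUN family is unaffected, because
\eqref{e:principle} does hold for normal $W$ and convex $A$
\citep{BL76,KP77}. This leaves a basic question about selection models.
\emph{For which parents is it true that selection reduces variability?}

In one dimension there are many. Every log-concave density satisfies
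\eqref{e:principle} for all half-lines; see \citet{HH90}, \citet{Bu96} and
\citet{Ch13}. One might expect a similarly large class in higher dimensions.
We show that only the normal distribution remains, even if $A$ is restricted
to half-spaces. We also show that the amount by which selection can inflate a
variance controls the distance from normality, uniformly in the dimension.

The closest results known to us assume identities for conditional moments.
Linearity of all regressions forces elliptical symmetry \citep{Ha82,Ea86}, and
an elliptical law with constant conditional variance is normal \citep{Ke70}.
Inequality \eqref{e:principle} does not visibly imply either identity, since a
non-linear regression \emph{lowers} the average conditional variance.
\citet{HJS19} characterize the normal law through the equality case of the
Brascamp--Lieb variance bound, but within the class of strongly log-concave
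densities. Our proofs borrow two tools: the lift zonoid of \citet{KM98} and
Stein's equation \citep{CGS11}.

The main results are stated and proved in Section~\ref{s:main}.
Section~\ref{s:other} deals with optimality of the exponents and with some
consequences. Two auxiliary lemmas are placed in an appendix.

\subsection{Basic facts about selection rules}\label{s:facts}

Throughout, $W$ is a $d$-dimensional variable with finite non-singular
variance matrix, and $Z\sim\mathrm N(0,1)$ has density $\varphi$ and
distribution function $\Phi$. The letters $c,C$ denote positive universal
constants, which may change from line to line.

A \emph{rule} is a Borel function $w:\Real^d\to[0,1]$, the probability of
retaining an observation. If its \emph{probability} $p=\E\,w(W)$ is positive,
$W_w$ denotes a variable with density $w/p$ with respect to the law of $W$.
A \emph{threshold rule} with unit normal $u$ and threshold $t$ equals $1$ on
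$\{u\T x>t\}$ and $0$ on $\{u\T x<t\}$, and is arbitrary on the hyperplane.
If hyperplanes have probability zero, these are just the indicators of
half-spaces. Define the \emph{inflation index}
\[
 \iota(W)=\sup\left\{p\left(\frac{\var(a\T W_w)}{\var(a\T W)}-1\right):
   \ w\text{ a threshold rule},\ p>0,\ a\ne0\right\}.
\]
It is at most $\eps$ whenever $\var(W_w)\le(1+\eps)\var(W)$ for all threshold
rules. It is affine invariant, and it does not increase on passing to a
marginal distribution.

We can therefore work with a standardized variable $X$, having mean $0$ and
variance $I$. With each rule $w=w(X)$ associate
\[
  p=\E\,w,\qquad M=\E\{Xw\},\qquad Q=\E\{(XX\T-I)w\}.
\]
Then $p\{\var(X_w)-I\}=Q-MM\T/p$, and the rule $1-w$ has the triple
$(1-p,-M,-Q)$. Hence, if $\iota(X)\le\eps$, every threshold rule with $0<p<1$
satisfies
\begin{equation}\label{e:sandwich}
  -\frac{MM\T}{1-p}-\eps I\ \le\ Q\ \le\ \frac{MM\T}{p}+\eps I .
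\end{equation}
The matrix $A=MM\T/p+\eps I-Q$ thus lies between $0$ and
$MM\T/\{p(1-p)\}+2\eps I$. Since $|An|^2\le\|A\|\,n\T An$, every unit vector
$n\perp M$ satisfies
\begin{equation}\label{e:kernel0}
  |Qn|\le\eps+\Big\{2\eps\Big(2\eps+\frac{|M|^2}{p(1-p)}\Big)\Big\}^{1/2}.
\end{equation}

Two elementary facts will be used.
\begin{itemize}
\item[(F1)] A threshold rule can be increased or decreased pointwise to a
threshold rule with the same normal and any prescribed probability in $(0,1)$.
\item[(F2)] For $0<p<1$, the vectors $M$ of all rules of probability $p$ form
a compact convex set $K_p$, a section of the lift zonoid. By the
Neyman--Pearson lemma, $u\T M$ is maximized on $K_p$ exactly by the threshold
rules with normal $u$, up to null sets. The maximum is
$h=\int_0^p y(q)\dd q>0$, where $y(q)$ is the upper $q$-quantile of $u\T X$.
So $0$ is interior to $K_p$, and every direction is that of the vector $M$ of
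some threshold rule of probability $p$.
\end{itemize}

Finally, for a threshold rule write $Y=u\T X$, $h=u\T M$ and
\begin{equation}\label{e:FT}
  F=\tfrac12\,\E(Y-t)_+^2,\qquad
  T=\E\{Y(Y-t)_+\}-p=u\T Qu-th .
\end{equation}
Passing to $1-w$ changes the sign of $T$. When $T$, $M$ and $Q$ are regarded
as functions of $(u,t)$, the rule is the indicator of $\{Y>t\}$. Then
$T=2F-tF_t-F_{tt}$ for almost all $t$, where subscripts denote derivatives.
For $Y=Z$ we write $F_Z$; in this case $T=0$, by Stein's identity.

\section{The characterization and its stability}\label{s:main}

\subsection{The main statements}

\begin{theorem}\label{th:char}
Let $d\ge2$ and let $W$ have a finite non-singular variance matrix. The
following are equivalent, where only selections of positive probability are
considered.
\begin{itemize}
\item[(a)] $W$ is normal.
\item[(b)] $\var(W_w)\le\var(W)$ for every log-concave rule $w$; this includes
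the indicators of convex Borel sets.
\item[(c)] $\var(W_w)\le\var(W)$ for every rule $w(x)=\Phi(a\T x+b)$.
\item[(d)] $\var(W\mid W\in H)\le\var(W)$ for every open half-space $H$.
\end{itemize}
\end{theorem}

The rules in (c) are those which turn a normal parent into an extended
skew-normal variable. To measure non-normality, let $Y$ range over the
standardized linear combinations of $W$, and put
\[
 \rho_0(W)=\sup_{Y,t}|\pr(Y\le t)-\Phi(t)|,\qquad
 \rho_2(W)=\sup_{Y,t}|\E(Y-t)_+^2-\E(Z-t)_+^2| .
\]
Both are at most $1$. The first is the largest discrepancy, over half-spaces,
between $W$ and the normal law with the same mean and variance.

\begin{theorem}\label{th:stab}
Let $W$ have a finite non-singular variance matrix. Suppose that
$\iota(W)\le\eps$, where $0<\eps\le1/2$, and put $L=\log(1/\eps)$. With a
constant $C$ which depends neither on $W$ nor on $d$:
\begin{itemize}
\item[(a)] if $d\ge2$, then $\rho_0(W)\le CL^5\eps^{1/4}$ and
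$\rho_2(W)\le CL^8\eps^{1/2}$;
\item[(b)] if $d\ge3$, then $\rho_0(W)+\rho_2(W)\le CL^{37}\eps$.
\end{itemize}
\end{theorem}

We shall see in Section~\ref{s:sharp} that the exponent $1$ in (b) is optimal,
and so is the exponent $1/2$ for $\rho_2$ when $d=2$. The powers of $L$ have
not been optimized.

We prove Theorem~\ref{th:stab} first, and Theorem~\ref{th:char} in
Section~\ref{s:ties}. Every linear combination belongs to a marginal of
dimension two, or three in case (b). We may therefore assume that $X$ is
standardized, that $d\in\{2,3\}$, and that $\iota(X)\le\eps\le\eps_0$ for a
small universal $\eps_0$.

\subsection{Comparison of two rules}

Lemma~\ref{l:tails} in the appendix provides a universal multiple $R\ge2$ of
$L$ such that
\begin{equation}\label{e:tails}
  \pr(|X|>R)\le6\eps,\qquad \E\{|X|^2;\,|X|>R\}\le C\eps R^2 ,
\end{equation}
and shows that $h\ge cp$ for threshold rules with $p\le1/2$. For any two
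rules it follows that
\begin{equation}\label{e:lip}
  |M-M'|\le R\,\E|w-w'|+C\eps R .
\end{equation}
A threshold rule with $p\le1/2$ has $t\ge-\sqrt2$, by Chebyshev's inequality.
This gives the crude bound
\begin{equation}\label{e:crude}
 \|Q\|+|T|+|\E\{X(Y-t)_+\}|\le C\,\E\{(1+|X|^2)w\}\le CR^2(p+\eps).
\end{equation}
If $6\eps<p\le1/2$, then \eqref{e:kernel0}, \eqref{e:tails} and \eqref{e:lip}
give, for unit $n\perp M$,
\begin{equation}\label{e:kernel}
  |t|\le R,\qquad cp\le h\le|M|\le CRp,\qquad |Qn|\le CR\sqrt{\eps p}.
\end{equation}

Let $w$ be a threshold rule with $|t|\le R$, and let $w'$ be any rule. The
product $(Y-t)(w-w')$ is non-negative, so
\begin{equation}\label{e:B}
  B:=\E\{(Y-t)(w-w')\}=u\T(M-M')-t(p-p')\ \ge0 .
\end{equation}
Multiply this product by $z\T X$, where $|z|=1$, and take expectations
separately on $|X|\le R$ and $|X|>R$. We obtain
\begin{equation}\label{e:key}
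 \big|z\T(Q-Q')u+(p-p')\,z\T u-t\,z\T(M-M')\big|\le RB+C\eps R^2 .
\end{equation}
The idea is that, for neighbouring rules, the left side is of first order and
$B$ is of second order. We use \eqref{e:key} twice: first with the direction
of $M$ held fixed, then with $p$ held fixed.

\begin{proposition}\label{p:angle}
Let $d=2$. For every threshold rule with $0<p\le1/2$, the angle between $u$
and $M$ is at most
\[
   \gamma_p:=C_0R^3(\eps/p)^{1/4},
\]
where $C_0\ge1$ is universal.
\end{proposition}

\noindent\emph{Proof.}
Let $\gamma<\pi/2$ be the largest such angle for the given $p$; it is
attained, by compactness of $K_p$. Put $\sigma=(\eps/p)^{1/2}$. It suffices to
reach a contradiction from
\begin{equation}\label{e:contra}
  \gamma^2\ge KR^5\sigma,
\end{equation}
where the large universal constant $K$ is chosen last.

Put $\zeta=c_1\gamma/R$, with $c_1$ small, and consider the interval
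$\mathcal I=[(1-\zeta)p,\,p]\subset[p/2,p]$. By \eqref{e:contra}, both
$R\sigma$ and $\eps/(\zeta p)$ are as small as we wish. Hence
\eqref{e:kernel} applies throughout $\mathcal I$. Together with \eqref{e:lip},
it shows that $c_1$ can be fixed so that the following holds.
\begin{itemize}
\item[$(*)$] If $w$ is a threshold rule with probability in $\mathcal I$ and
$\E|w-w'|\le3\zeta p$, then the angle between $M$ and $M'$ is at most
$\gamma/4$.
\end{itemize}
By (F1) and $(*)$, the angle between $u$ and $M$ is at most $5\gamma/4$ for
all threshold rules with probability in $\mathcal I$.

\emph{A family of rules with parallel mean shifts.}
Choose polar angles so that an extremal rule has its normal at angle $0$ and
its $M$ at angle $\gamma$. Let $e$ be the unit vector at angle $\gamma/2$, and
let $n\perp e$ be a unit vector. For $q\in\mathcal I$, use (F2) to choose a
threshold rule $w_q$ of probability $q$ with $M=m_qe$ and $m_q>0$. Denote its
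normal and threshold by $u_q$ and $t_q$.

By (F1) and $(*)$, $K_q$ has a boundary point at polar angle at least
$3\gamma/4$ with an outer normal at angle $0$. Outer normals turn
monotonically along a convex curve, so $u_q$ lies at an angle at most $0$.
The angle between $u_q$ and $e$ is thus acute and belongs to
$[\gamma/2,5\gamma/4]$. In particular, $|n\T u_q|\ge\gamma/4$.

Put $s_q=t_q/(u_q\T e)$. For $q'<q$, apply \eqref{e:B} to $w_q$ and $w_{q'}$
in both orders. This gives
\[
  s_q(q-q')\le m_q-m_{q'}\le s_{q'}(q-q').
\]
For $w=w_q$ and $w'=w_{q'}$ we therefore have $B\le(s_{q'}-s_q)(q-q')$. Now
\eqref{e:key} with $z=n$, combined with \eqref{e:kernel}, yields
\begin{equation}\label{e:step}
  \frac\gamma4\le R\,(s_{q'}-s_q)+\frac{CR\sigma p}{q-q'} .
\end{equation}

\emph{The total change of $s_q$.}
Put $s^+=s_{(1-\zeta)p}$ and $s^-=s_p$. We claim that
\begin{equation}\label{e:drop}
   s^+-s^-\le C_1R^2\gamma .
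\end{equation}
By \eqref{e:kernel}, $u_q\T e\ge c/R$ and $|s_q|\le CR^2$. This settles the
case $\gamma>1/20$.

Let $\gamma\le1/20$ and suppose that $s^+-s^->12R\gamma$. The boundary line of
$w_q$ is $e\T x+a_q\,n\T x=s_q$, with $|a_q|\le2\gamma$. So the indicator
$w^*$ of
\[
   \{e\T x+4\gamma\,n\T x>(s^++s^-)/2\}
\]
satisfies $w_{(1-\zeta)p}\le w^*\le w_p$ on the disc $|x|\le R$. Consequently
$\E|w^*-w_p|\le\zeta p+12\eps$. Use (F1) to adjust $w^*$ to probability $p$.
The adjusted rule differs from $w_p$ by at most $3\zeta p$ in mean absolute
value, so by $(*)$ its $M$ is within angle $\gamma/4$ of $e$. But its normal
makes an angle $\arctan(4\gamma)\ge3\gamma$ with $e$. This contradicts the
definition of $\gamma$, and proves \eqref{e:drop}.

\emph{Conclusion.}
Divide $\mathcal I$ into $J=\lceil9C_1R^3\rceil$ equal parts. On each part the
last term of \eqref{e:step} is $CR\sigma J/\zeta\le C'R^5\sigma/\gamma$. By
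\eqref{e:contra}, this is at most $\gamma/8$ when $K$ is large. Summing
\eqref{e:step} over the parts gives
$s^+-s^-\ge J\gamma/(8R)>C_1R^2\gamma$, contrary to \eqref{e:drop}.
\QED

\begin{proposition}\label{p:T}
Let $d=2$. For every threshold rule with $0<p\le1/2$ and $\gamma_p\le1/20$, we
have $|T|\le CR^2p\,\gamma_p$.
\end{proposition}

\noindent\emph{Proof.}
Write $\gamma=\gamma_p$, and note that $p>6\eps$. By (F2), choose a threshold
rule $w'$ of probability $p$, with normal $u'$, whose $M'$ makes the angle
$\gamma$ with $M$. By Proposition~\ref{p:angle}, the angle between $u$ and
$M'$ is at most $2\gamma$, and so is that between $u'$ and $M$. Hence
$|M'|\ge {u'}\T M'\ge {u'}\T M\ge|M|\cos2\gamma$, and
\[
   B=u\T(M-M')\le|M|(1-\cos^22\gamma)\le CRp\gamma^2 .
\]
Take unit vectors $z\perp M'$ and $n\perp M$, and write $z=\alpha u+\alpha'n$.
Then $|\alpha'|\le2$ and $z\T M=\alpha h$, so that $|\alpha|\ge\sin\gamma$.
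By \eqref{e:FT}, the expression inside the modulus in \eqref{e:key} equals
\[
   \alpha T+\alpha'\,n\T Qu-z\T Q'u .
\]
Its last two terms are $O(R\sqrt{\eps p})$, by \eqref{e:kernel}. Since
$p\gamma^2\ge R^6\sqrt{\eps p}$, inequality \eqref{e:key} gives
$|T|\sin\gamma\le CR^2p\gamma^2$.
\QED

\subsection{Bounds in two dimensions}

\noindent\emph{Proof of Theorem~\ref{th:stab}(a).}
Let $d=2$, $u=(\cos\theta,\sin\theta)\T$ and $v=(-\sin\theta,\cos\theta)\T$.
The function $F(\theta,t)$ has a Lipschitz first derivative in $\theta$.
Differentiation under the expectation gives
\begin{equation}\label{e:Ftheta}
  F_\theta=\E\{v\T X\,(Y-t)_+\}=v\T Qu-t\,v\T M,\qquad
  F_{\theta\theta}+T=v\T Qv ,
\end{equation}
the second identity holding for almost all $\theta$. We claim that, for all
$\theta$ and $t$,
\begin{equation}\label{e:three}
  |T|\le CR^5\eps^{1/4},\qquad |F_\theta|+|v\T Qv|\le CR^8\eps^{1/2}.
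\end{equation}
These moduli are unchanged on passing to the complementary rule, so let
$p\le1/2$. If $p=0$ or $\gamma_p>1/20$, then $p\le CR^{12}\eps$ and
\eqref{e:crude} suffices.

Otherwise, the bound on $T$ is Proposition~\ref{p:T}. Write
$v=\alpha u+\alpha'n$ with unit $n\perp M$; here $|\alpha|\le\tan\gamma_p$ and
$|\alpha'|\le2$. Then $F_\theta=\alpha T+\alpha'n\T Qu$, which is
$O(R^2p\gamma_p^2)$. Also, by \eqref{e:sandwich},
\[
  |v\T Qv|\le(v\T M)^2/p+\eps\le CR^2p\gamma_p^2 .
\]
Since $p\gamma_p^2\le CR^6\eps^{1/2}$, this proves \eqref{e:three}.

The bound on $\rho_0$ now follows from Lemma~\ref{l:stein}(i). For $\rho_2$,
let bars denote averages over $\theta\in[0,2\pi]$. By \eqref{e:Ftheta},
$\bar T=\overline{v\T Qv}$. The function $D=\bar F-F_Z$ vanishes at
$\pm\infty$, because the first two moments agree, and it satisfies
$D''+tD'-2D=-\bar T$. By Lemma~\ref{l:stein}(ii),
$|D|\le CR^8\eps^{1/2}$. Finally, $|F-\bar F|\le\pi\sup|F_\theta|$.
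\QED

\subsection{Bounds in three or more dimensions}

With a third dimension there are two independent directions orthogonal to $u$,
and comparing them gives a stronger estimate.

\medskip
\noindent\emph{Proof of Theorem~\ref{th:stab}(b).}
Let $d=3$ and put
\[
   \delta=\max\big\{\eps R^2,\ \sup|v\T Qv|\big\},\qquad N=\sup|v\T M| ,
\]
where the suprema are over all half-spaces $\{u\T x>t\}$ and all unit
$v\perp u$. Both quantities are finite. We bound $\rho_0$, $\rho_2$ and $N$ in
terms of $\delta$, and then bound $\delta$.

\emph{Step 1: $\rho_0\le CR\delta$.}
Fix an orthonormal basis $e,e_1,e_2$. Let $\tilde X$ be obtained from $X$ by
an independent uniform rotation about $e$. It is standardized, with
$e\T\tilde X=e\T X$ and $|\tilde X|=|X|$. Since $Q$ is linear in the
distribution, $|v\T Qv|\le\delta$ holds for $\tilde X$ too. In this step
$F,T,Q$ refer to $\tilde X$ and to
\[
  u=e\cos\theta+e_1\sin\theta,\qquad v=-e\sin\theta+e_1\cos\theta,
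  \qquad 0<\theta<\pi .
\]
The value of $F$ is unchanged when $u$ rotates about $e$. Under this rotation
$u$ has velocity $e_2\sin\theta$ and acceleration
$-(u\sin\theta+v\cos\theta)\sin\theta$. Setting the second derivative of $F$
to zero gives
\begin{equation}\label{e:parallel}
   F_\theta\cot\theta+T=e_2\T Qe_2 .
\end{equation}
Subtracting this from the second identity in \eqref{e:Ftheta}, we find that
$|(F_\theta/\sin\theta)_\theta|\le2\delta/\sin\theta$. Put
$A(t)=F_\theta(\pi/2,t)$ and $\lambda(\theta)=1+|\log\tan(\theta/2)|$. Then
$F_\theta/\sin\theta=A+O(\delta\lambda)$. Integration and \eqref{e:parallel}
give, respectively,
\begin{equation}\label{e:zonal}
   F=F(\pi/2,t)-A\cos\theta+O(\delta),\qquad
   T=-A\cos\theta+O(\delta\lambda).
\end{equation}

Define $D(t)=\frac32\int_0^\pi F(\theta,t)\cos\theta\sin\theta\dd\theta$. It
vanishes at $\pm\infty$, since $F\to0$ as $t\to\infty$ and
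$F-(1+t^2)/2\to0$ as $t\to-\infty$, boundedly in $\theta$. Integrating
\eqref{e:zonal} against the same weight yields
\[
   D=-A+O(\delta),\qquad 2D-tD'-D''=-A+O(\delta).
\]
Thus $D''+tD'-D=O(\delta)$. By Lemma~\ref{l:stein}(ii), $D=O(\delta)$. Hence
$A=O(\delta)$ and $|T|\le C\delta\lambda(\theta)$.

Take $\theta=\eps$. By Lemma~\ref{l:stein}(i), the distribution function of
$u\T\tilde X$ is within $CL\delta$ of $\Phi$. Moreover
$|u\T\tilde X-e\T X|\le\eps R$, except with probability at most $6\eps$. Since
$e$ is arbitrary, $\rho_0\le CR\delta$.

\emph{Step 2: $\sup|T|+\rho_2\le CR^3\delta$.}
We return to $X$. We have $T=\E\psi(Y)-\E\psi(Z)$, where
\[
 \psi(y)=(y^2-ty-1)1_{\{y>t\}}\quad(t\ge0),\qquad
 \psi(y)=-(y^2-ty-1)1_{\{y\le t\}}\quad(t<0).
\]
Here $|\psi(y)|\le1+y^2$, and $\psi$ has total variation at most $CR^2$ on
$[-R,R]$. Clipping $Y$ and $Z$ to this interval and using \eqref{e:tails}, we
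get $|T|\le CR^2(\rho_0+\eps)$. Lemma~\ref{l:stein}(ii), applied to $F-F_Z$,
gives $\rho_2\le\sup|T|$.

\emph{Step 3: $N\le CR^4\delta$.}
Let $u$ and $v$ rotate with $\theta$ in a fixed plane, as in \eqref{e:Ftheta},
and consider $G(\theta,t)=F(\theta,t)-F_Z(t)$ on $\Real^2$. By Steps 1 and 2,
the three functions
\[
  G,\qquad G_{tt}=\pr(Y>t)-\pr(Z>t),\qquad G_{\theta\theta}=v\T Qv-T
\]
are bounded by $\delta'=CR^3\delta$. Also $G_{\theta t}=-b$, where
$b(\theta,t)=v\T M$. Second derivatives are understood in the weak sense.

Let a superscript $(s)$ denote convolution with the $\mathrm N_2(0,sI)$
density, whose mixed derivative has $L^1$ norm at most $1/s$. Then
$|b^{(1)}|\le\delta'$, and the heat equation gives
\[
  |\partial_s b^{(s)}|
  =\tfrac12\big|\partial_\theta\partial_t(G_{\theta\theta}+G_{tt})^{(s)}\big|
  \le\delta'/s .
\]
Therefore $|b^{(\eps^2)}|\le CL\delta'$. On the other hand, by
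\eqref{e:tails},
\begin{align*}
 |b(\theta+a,t+a')-b(\theta,t)|
  &\le|a|+R\,\pr(|Y-t|\le R|a|+|a'|)+C\eps R\\
  &\le|a|+R\,(2\rho_0+R|a|+|a'|)+C\eps R .
\end{align*}
So $|b-b^{(\eps^2)}|\le C(R\rho_0+\eps R^2)$, and the claim follows.

\emph{Step 4: $\delta\le CR^{34}\eps$.}
Consider a half-space or its complement, whichever has $p\le1/2$. Put
$p_1=KR^{32}\eps$, with $K$ a large universal constant. If $p\le p_1$, then
$|v\T Qv|\le CR^2p_1$, by \eqref{e:crude}.

If $p>p_1$, apply Proposition~\ref{p:angle} to the marginal $(u\T X,v\T X)$.
It gives $|v\T M|\le CRp\gamma_p$. By \eqref{e:sandwich} and Step~3,
\[
  |v\T Qv|\le N\,\frac{|v\T M|}{p}+\eps
   \le CR^8(\eps/p_1)^{1/4}\delta+\eps\le\frac\delta2+\eps ,
\]
once $K$ is large enough. Hence $\delta\le\delta/2+CR^{34}\eps$. Steps 1 and 2
now complete the proof.
\QED

\subsection{Distributions with ties}\label{s:ties}

Condition (d) of Theorem~\ref{th:char} concerns half-spaces only, while
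$\iota$ allows arbitrary tie-breaking. The next result closes this gap.

\begin{proposition}\label{p:ties}
If a standardized bivariate $X$ satisfies condition (d) of
Theorem~\ref{th:char}, then every line has probability zero.
\end{proposition}

\noindent\emph{Proof.}
Call a set \emph{admissible} if it has the form $\{u\T x>t\}\cup J$, where $J$
is empty, or the whole line $\ell=\{u\T x=t\}$, or an open or closed half-line
of $\ell$. Admissible sets are pointwise limits of open half-planes, and their
complements are admissible. So \eqref{e:sandwich} and \eqref{e:kernel0} hold
for them with $\eps=0$, and
\begin{equation}\label{e:exact}
   Qn=0\quad\text{whenever } n\perp M .
\end{equation}
This is also true when $p\in\{0,1\}$, since then $Q=0$.

\emph{The mass on a line.}
Fix $\ell$ and use coordinates in the positively oriented orthonormal basis
$(u,v)$. The points of $\ell$ are $(t,s)$. Write $M=(h,g)$, and put
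\[
  S_0=\E(Y-t)_+,\qquad S=(S_1,S_2)=\E\{X(Y-t)_+\}.
\]
These do not depend on $J$, and $h=S_0+tp$ and $S=Qu+pu-tM$. By
\eqref{e:exact}, the vector $(-g,h)$ is orthogonal to $S-pu$. This reads
\begin{equation}\label{e:hyperbola}
   (p-S_1)(g+tS_2)=\kappa,\qquad \kappa:=-S_2(S_0+tS_1).
\end{equation}

Suppose that $\ell$ splits into two half-lines with positive masses $a_1,a_2$,
on which $s$ has the means $s_1>s_2$. Let $(p_c,h_c,g_c)$ be the average of
the values of $(p,h,g)$ for $J=\emptyset$ and $J=\ell$. The choices $J=\ell$,
$J=\emptyset$ and the two half-lines give the four points
\[
 (p_c,g_c)\pm\tfrac12(a_1+a_2,\ a_1s_1+a_2s_2),\qquad
 (p_c,g_c)\pm\tfrac12(a_1-a_2,\ a_1s_1-a_2s_2),
\]
all satisfying \eqref{e:hyperbola}. Subtracting the equations within each pair
shows that $(g_c+tS_2,\ p_c-S_1)$ is orthogonal to both displacement vectors.
These are linearly independent, so $p_c=S_1$ and $g_c=-tS_2$. Consequently
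\begin{equation}\label{e:centre}
  g_ch_c=t\kappa,\qquad
  4\kappa=(a_1+a_2)(a_1s_1+a_2s_2)=(a_1-a_2)(a_1s_1-a_2s_2).
\end{equation}
The last equality says that $s_1+s_2=0$.

If the mass on $\ell$ had three or more support points, we could move the cut
so as to increase both $s_1$ and $s_2$ strictly, which is impossible. Hence a
line of positive mass carries either a single atom or exactly two atoms
$(t,\pm s)$, and no other mass. It remains to exclude atoms.

\emph{Atoms.}
Let $x$ be an atom of mass $a$. For each direction $\theta$, consider the open
half-plane with that normal and with $x$ on its boundary. Adjoin one or other
of the two open half-lines of the boundary which start at $x$, and let
$b_\pm(\theta)$ be the two resulting values of $\det(M,x)$. They are the
one-sided limits of $\det(M,x)$ as the open half-plane rotates about $x$.

Neither value is zero. Otherwise some unit vector $n$ is orthogonal to both
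$M$ and $x$. Adjoining $x$ gives another admissible set, with the quantities
$M+ax$ and $Q+a(xx\T-I)$. Applying \eqref{e:exact} to both sets gives $an=0$,
which is absurd.

We claim that $b_+(\theta)$ and $b_-(\theta)$ have the same sign. They are
equal if $x$ is the only atom on the line. Otherwise, pass to complements if
necessary so that $t\ge0$; this changes both signs. The atoms are $x=(t,s)$
and $(t,-s)$, with masses $a$ and $a'$ and with $s\ne0$. The two values are
$h_cs-g_ct\pm a'ts$. By \eqref{e:centre}, $4g_ch_c=ts(a^2-{a'}^2)$, and hence
\[
  \frac{h_c}{s}\,(h_cs-g_ct\pm a'ts)
   =\Big(h_c\pm\frac{a't}2\Big)^2-\frac{a^2t^2}4 .
\]
Now $h_c=\E\{Y;\,Y>t\}+(a+a')t/2$ is positive and at least $(a+a')t/2$. So
both expressions on the right are non-negative, which proves the claim.

The common sign of $b_\pm(\theta)$ is therefore locally constant in $\theta$,
and so constant. But passing to complements shows that it is reversed at
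$\theta+\pi$. This contradiction excludes atoms.
\QED

\noindent\emph{Proof of Theorem~\ref{th:char}.}
The implication (a)$\Rightarrow$(b) is classical. If
$W\sim\mathrm N_d(\xi,\Omega)$, the cumulant generating function of $W_w$ is
\[
  \xi\T r+\tfrac12r\T\Omega r+\log\E\,w(W+\Omega r)-\log p ,
\]
and its third term is concave in $r$, since convolution preserves
log-concavity \citep{Pr73}. The rules in (c) are log-concave, so (b) implies
(c). As $k\to\infty$, $\Phi\{k(u\T x-t)-\sqrt k\}$ tends to the indicator of
$\{u\T x>t\}$, so (c) implies (d).

Assume (d). It passes to affine images and to bivariate marginals. By
Proposition~\ref{p:ties}, all hyperplanes have probability zero, and hence
$\iota(W)\le0$. Letting $\eps\to0$ in Theorem~\ref{th:stab}(a) gives
$\rho_0(W)=0$. So every linear combination of $W$ is normal.
\QED

\section{Other properties}\label{s:other}

\subsection{Optimality of the exponents}\label{s:sharp}

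\begin{proposition}\label{p:sharp}
For all small $\delta>0$:
\begin{itemize}
\item[(a)] in every dimension there is an $X$ with $\rho_0,\rho_2\ge c\delta$
and $\var(X_w)\le(1+4\delta)\var(X)$ for all threshold rules;
\item[(b)] in dimension two there is an $X$ with $\rho_0,\rho_2\ge c\delta$
and $\iota(X)\le C\delta^2$.
\end{itemize}
\end{proposition}

\noindent\emph{Proof.}
Let $\varphi_d$ be the $\mathrm N_d(0,I)$ density.

(a) Take the density $\varphi_d(x)\{1+\delta\psi(x_1)\}$. Here $\psi$ is a
fixed non-zero element of $L^2(\varphi)$, with $|\psi|\le1$, which is
orthogonal to the polynomials of degree at most two. Then $X$ is standardized,
and its first coordinate gives the lower bounds. For a threshold rule with
probability $p_0$ under $\varphi_d$, and for unit $z$,
\[
  p\var(z\T X_w)=\min_m\E\{(z\T X-m)^2w\}\le(1+\delta)p_0
  \le\frac{1+\delta}{1-\delta}\,p ,
\]
where the first inequality uses variance reduction under $\varphi_d$.

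(b) Let $H_j$ be the monic Hermite polynomials, put $P(x)=H_4(x_1)-H_4(x_2)$,
and take the density
\[
   \varphi_2(x)\big\{1+\delta P(x)1_{\{|x|\le\delta^{-1/8}\}}\big\}.
\]
Dropping the indicator changes the integral of any function bounded by
$C(1+|x|^2)$ by $O(\delta^2)$. In particular $\var(X)=I+O(\delta^2)$. Up to
such errors, $X_1$ has the density $\varphi\,(1+\delta H_4)$, which gives the
lower bounds.

Consider a half-plane $\{y>t\}$, in the coordinates $y=u\T x$ and $s=v\T x$.
Both $H_4(x_1)$ and $H_4(x_2)$ contain $H_2(y)H_2(s)$ with the coefficient
$6\cos^2\theta\sin^2\theta$. This term is therefore absent from $P$, for every
$\theta$.

Let $z=\alpha u+\alpha'v$ be a unit vector, and put
$m=\varphi(t)/\{1-\Phi(t)\}$. On the half-plane, $m\le1+|x|$. The quantity
$p\{\var(z\T X_w)-1\}$ is at most the integral over the half-plane, under the
law of $X$, of
\[
  (z\T x-\alpha m)^2-1
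   =\alpha^2\{(y-m)^2-1\}+2\alpha\alpha'(y-m)s+{\alpha'}^2H_2(s).
\]
Against $\varphi_2$, this integral is
$-\alpha^2\varphi(t)(m-t)\le-c\alpha^2\varphi(t)/(1+|t|)$. Against
$\delta P\varphi_2$, the last summand contributes zero. The other two
contribute at most $C\delta|\alpha|\varphi(t)(1+|t|)^7$; for $t<0$, use the
fact that their integrals over the whole plane vanish. Maximizing over
$\alpha$ and restoring the indicator, we obtain the bound
$C\delta^2\varphi(t)(1+|t|)^{15}+O(\delta^2)\le C\delta^2$.
\QED

Thus the best exponent for $\rho_2$ in Theorem~\ref{th:stab} is $1/2$ when
$d=2$ and $1$ when $d\ge3$. For $\rho_0$ it is $1$ when $d\ge3$. When $d=2$ it
lies between $1/4$ and $1/2$, and we have not determined it.

\subsection{Skewness, kurtosis and information}

Let $\beta_{1,d}$ and $\beta_{2,d}$ be the measures of skewness and kurtosis
of \citet{Ma70}.

\begin{proposition}
Let $d\ge3$ and $0<\eps\le1/2$. Suppose that $\var(W_w)\le(1+\eps)\var(W)$ for
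all threshold rules, and put $\eta=L^{39}\eps$. Then every standardized linear
combination $Y$ has $|\E Y^3|+|\E Y^4-3|\le C\eta$, and
\[
  \beta_{1,d}\le Cd^2\eta^2,\qquad |\beta_{2,d}-d(d+2)|\le Cd^2\eta .
\]
\end{proposition}

\noindent\emph{Proof.}
The quantile bound in the proof of Lemma~\ref{l:tails} now holds at all
levels, so $Y$ has exponential tails. Together with Theorem~\ref{th:stab}(b),
this shows that $D=F-F_Z$ satisfies
$|D(t)|\le C\min(L^{37}\eps,e^{-c|t|})$. The first assertion follows from
$\E Y^3=6\int D(t)\dd t$ and $\E Y^4-3=24\int tD(t)\dd t$.

By polarization, the third and fourth cumulant forms of the standardized
vector are bounded by $C\eta$ on unit vectors. In particular,
$\sum_k\kappa_{ijk}^2\le C\eta^2$ for each $i,j$. It remains to use
$\beta_{1,d}=\sum\kappa_{ijk}^2$ and $\beta_{2,d}-d(d+2)=\sum\kappa_{iijj}$.
\QED

Theorem~\ref{th:char} also bears on the comparison of selected and unselected
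samples, studied by \citet{BD87}. In a minimal exponential family with
canonical statistic $W$, the Fisher information at an interior parameter value
is $\var(W)$. For an observation drawn conditionally on $W\in H$, it is
$\var(W\mid W\in H)$. Suppose that the family has order at least two and that
$W$ is not normal. Then, at every interior parameter value, some half-space
selection strictly increases the information per observation in some
direction.

For the SUN family, the theorem shows that variance reduction cannot be
iterated. The variance matrix lies below that of the normal parent. Yet, for
every non-normal SUN distribution with $d\ge2$, one further selection on a
half-space increases the variance of some linear combination.

\appendix
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}
\section{Appendix}

\subsection{On the tails of a variable with small inflation index}

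\begin{lemma}\label{l:tails}
Let $X$ be standardized, with $d\le3$ and $\iota(X)\le\eps\le\eps_0$. Then
\eqref{e:tails} holds with $R$ a large universal multiple of $L$. Moreover,
$h\ge cp$ for every threshold rule with $p\le1/2$.
\end{lemma}

\noindent\emph{Proof.}
Let $y(q)$ be the upper quantile function of $Y=u\T X$, and let $U$ be uniform
on $(0,1)$. Selecting the top fraction $q$ produces the law of $y(qU)$. For
$\eps\le q\le1$ its variance is at most $1+\eps/q\le2$. Comparing two
independent copies shows that this variance is at least
$\{y(q/4)-y(q/2)\}^2/8$. So $y(q/4)-y(q/2)\le4$. Since $|y(1/2)|\le\sqrt2$,
iteration gives
\[
   y(q)\le C\log(e/q)\qquad(q\ge\eps/2).
\]
The top fraction $\eps$ thus has median $O(L)$ and variance at most $2$.
Therefore
\[
  \pr(Y>CL)\le\eps,\qquad \E\{Y^2;\,Y>CL\}\le C'\eps L^2 .
\]
Applying this to the $2d$ signed coordinates gives \eqref{e:tails}.

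The quantile bound for $\pm Y$ also gives
$\E\{Y^4;\,|Y|\le R\}\le C+\eps R^4\le C'$, while
$\E\{Y^2;\,|Y|\le R\}\ge1/2$. By H\"older's inequality,
$\E Y_+=\E|Y|/2\ge c$. Finally, $p\mapsto\int_0^py(q)\dd q$ is concave,
vanishes at $0$ and $1$, and has maximum $\E Y_+$. Hence $h\ge p\,\E Y_+$ for
$p\le1/2$.
\QED

\subsection{On approximate forms of Stein's identity}

\begin{lemma}\label{l:stein}
(i) If $\E Y^2<\infty$ and $T(t)=\E\{Y(Y-t)_+\}-\pr(Y>t)$, then
\[
  \sup_z|\pr(Y\le z)-\Phi(z)|\le2\sup_t|T(t)| .
\]
(ii) Let $D$ have a locally Lipschitz derivative and vanish at $\pm\infty$. If
$k>0$ and $|D''+tD'-kD|\le\delta$ almost everywhere, then $|D|\le\delta/k$.
\end{lemma}

\noindent\emph{Proof.}
(i) Let $f$ be the bounded solution of Stein's equation
$f'(y)=yf(y)+1_{\{y\le z\}}-\Phi(z)$, with $f'(z)$ defined by the equation.
The function $yf(y)$ is increasing \citep[Lemma~2.3]{CGS11}. By the expansion
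of Mills' ratio, it tends to $\Phi(z)-1$ at $-\infty$ and to $\Phi(z)$ at
$+\infty$, with errors $O(y^{-2})$.

Hence $f'(y)=\nu((-\infty,y))$, where $\nu$ is a probability measure with
finite mean, minus the unit mass at $z$. Also $f(y)=\int(y-t)_+\dd\nu(t)$. By
Fubini's theorem,
\[
  \pr(Y\le z)-\Phi(z)=\E\{f'(Y)-Yf(Y)\}=-\int T\dd\nu .
\]

(ii) Suppose that $D$ has a maximum greater than $\delta/k$ at $t_0$. Near
$t_0$ we have $(e^{t^2/2}D')'\ge e^{t^2/2}(kD-\delta)>0$ almost everywhere.
Since $D'(t_0)=0$, the function $D$ increases strictly to the right of $t_0$,
a contradiction. The same argument applies to $-D$.
\QED

\end{document}
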